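# Minimax testing against an inhomogeneous alternative: all $\mathbb L_r$-norms, anisotropy and the critical cases

Claude

*Autonomous unpublished manuscript*

Running title: Testing in $\mathbb L_r$ over Besov classes.

**Abstract.** A signal on the unit cube of fixed dimension is observed in Gaussian white noise of level $\varepsilon$. The hypothesis that it vanishes is tested against the alternative that it lies in a known Besov ball and is separated from zero in the $\mathbb L_r$-norm. Each coordinate direction has its own smoothness $s_i>0$, integrability $p_i\in[1,\infty]$ and fine index $q_i\in(0,\infty]$. For all such parameters and every $r\in[1,\infty]$, we either find the minimax rate of testing up to a constant factor or show that the separation radius cannot tend to zero. The result includes the critical values of $r$ at which the form of the rate changes. There the rate depends on the fine indices. At one critical value the correction can be a power of $\ln(1/\varepsilon)$, of $\ln\ln(1/\varepsilon)$, or of their product, although no adaptation is involved.

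*Mathematics Subject Classification.* 62G10; secondary 62G20.

*Key words and phrases.* Anisotropic Besov class, critical index, inhomogeneous smoothness, minimax hypothesis testing, signal detection.

## 1. Introduction

Two lines of work lead to the question treated here. The first is the minimax theory of signal detection of Ingster (1982, 1993). A signal of smoothness $s$, measured in $\mathbb L_p$ with $p\ge2$, can be detected when its $\mathbb L_2$-norm is of order $\varepsilon^{4s/(4s+1)}$. Lepski and Spokoiny (1999) proved that for the ball $B^s_{p,q}$ on an interval, with $p<2$ and $sp>1$, the rate becomes
$$
\varepsilon^{4s''/(4s''+1)},\qquad s''=s-\frac1{2p}+\frac14. \tag{1.1}
$$
They left aside separation in $\mathbb L_r$ with $r\ne2$.

The second line concerns estimation of a function of several variables whose smoothness is measured in a different norm in each direction; see Kerkyacharian, Lepski and Picard (2001) and Lepski (2015). Such classes have rates of estimation with no counterpart in dimension one.

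The closest earlier results on testing are those of Ingster and Suslina (2000, 2003) for ellipsoids, Besov bodies and univariate Besov balls. They divided the parameter space into regions with different types of asymptotics. Their work gives the univariate rates in $\mathbb L_r$ inside these regions, where $q$ plays no part. In several variables, Ingster and Stepanova (2011) studied detection over anisotropic Sobolev ellipsoids, and Aston et al. (2019) studied structural hypotheses under anisotropic smoothness. Both papers use separation in $\mathbb L_2$.

This paper determines the rate for all parameters. To our knowledge, two parts of the answer are new.

The first is the exact rate for Besov balls at the critical values of $r$. Consider dimension one, with $p\neq2$ and $r=(4s+1)/(2s+1/p)$. Put $L=\ln(1/\varepsilon)$ and $\Delta=1/p-1/q$. We show that the rate is
$$
\varepsilon^{\frac{4s}{4s+1}}\times
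\begin{cases}
L^{(s+\Delta)/(4s+1)},&\Delta\ge0,\\
L^{(s+\Delta/2)/(4s+1)},&-2s<\Delta<0,\\
(\ln L)^{s/(4s+1)},&\Delta\le-2s.
\end{cases} \tag{1.2}
$$
Thus the pure power of $\varepsilon$ is unattainable for every $q$. At the other critical value, $r=p(2s+1)\in(2,\infty)$, the rate is $(\varepsilon^2L)^{s/(2s+1)}L^{\Delta_+/(2s+1)}$.

The second is the rate in every $\mathbb L_r$-norm for classes with direction-dependent parameters $(s_i,p_i,q_i)$. It has a polynomial zone, and a critical case with a power of $L\ln L$, neither of which occurs in dimension one.

Section 2 states the results, and Section 3 constructs the tests. Section 4 comments on questions not treated here. The proofs of the theorems are in Section 5.

## 2. The minimax rate of testing

### 2.1. The model

Fix $d\ge1$. We observe
$$
X(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in[0,1]^d,
$$
where $W$ is a standard Gaussian white noise and $f\in\mathbb L_2$. The law of $X$ is denoted by $P_f$, and $L=\ln(1/\varepsilon)$ throughout.

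### 2.2. The null and the alternative

The null hypothesis is $f=0$. For $i=1,\dots,d$, let $s_i>0$, $1\le p_i\le\infty$ and $0<q_i\le\infty$. Fix an integer $R\ge2$ larger than every $s_i$. Write $\Delta^R_{h,i}$ for the $R$-th difference with step $h$ in the $i$-th variable, and put
$$
\omega_i(f,t)=\sup_{0<h\le t}\|\Delta^R_{h,i}f\|_{p_i}.
$$
The norm is taken over the points of the cube at which the difference is defined. For $M>0$, the Besov ball $\mathbb B(M)$ consists of all $f\in\mathbb L_2$ such that
$$
\|f\|_{p_i}+\big\|\big(2^{js_i}\omega_i(f,2^{-j})\big)_{j\ge0}\big\|_{\ell_{q_i}}\le M,\qquad i=1,\dots,d. \tag{2.1}
$$
For $d=1$ this is a ball of the usual space $B^s_{p,q}$. If all $q_i=\infty$, it is an anisotropic Nikolskii class. Given $1\le r\le\infty$, the alternative is
$$
\mathcal F(\varrho)=\{f\in\mathbb B(M):\|f\|_r\ge\varrho\}.
$$

### 2.3. The problem of hypothesis testing

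The error probabilities of a test $\phi=\phi(X)\in\{0,1\}$ are
$$
\alpha_0(\phi)=P_0(\phi=1),\qquad \alpha_1(\phi,\varrho)=\sup_{f\in\mathcal F(\varrho)}P_f(\phi=0).
$$
We seek the order, as $\varepsilon\to0$, of the smallest $\varrho$ for which both can be made small. All parameters are fixed and known. The letters $c,C$ denote positive constants that depend on these parameters only and may change from line to line.

### 2.4. The main results

Define effective indices $s$ and $p$ by
$$
\frac1s=\sum_i\frac1{s_i},\qquad \frac1{sp}=\sum_i\frac1{s_ip_i}.
$$
Put $x=1/r$ and
$$
x_0=\min\Big\{\frac1p-s,\ \min_i\frac1{p_i}\Big\},\qquad x_1=\frac1{p(2s+1)},\qquad x_2=\frac{2s+1/p}{4s+1},
$$
$$
\bar x=\frac1p-2s,\qquad y_1=\frac{2s}{2s+1},\qquad y_2=\frac{4s}{4s+1}.
$$
A direct computation gives
$$
\bar x<x_1<x_2<1,\qquad y_a=\frac{x_a-\bar x}{1-\bar x}\quad(a=1,2). \tag{2.2}
$$

The fine indices enter only through the directions in $I=\{i:p_i\ne r\}$. Define $\mathbf U,\mathbf V\in\mathbb R^d$ by
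$$
U_i=\frac{1/p_i-x}{s_i},\quad V_i=\frac{x-1/q_i}{s_i}\quad(i\in I),\qquad U_i=V_i=0\quad(i\notin I),
$$
and set
$$
\sigma=\sum_{i\in I}\frac1{s_i}\Big(\frac1{p_i}-\frac1{q_i}\Big).
$$
If $I$ is empty, let $\Lambda=1$. Otherwise define $\Lambda>0$ by
$$
\Lambda^2=\begin{cases}
L^{1+\sigma},&\sigma>0,\\
L\ln L,&\sigma=0\text{ and }\mathbf U,\mathbf V\text{ are linearly independent},\\
L,&\sigma=0\text{ and }\mathbf U,\mathbf V\text{ are linearly dependent},\\
L^{1+\sigma/2},&-2<\sigma<0,\\
\ln L,&\sigma\le-2.
\end{cases}
$$
By (2.2), every choice of parameters belongs to exactly one row of the following table.

| Zone | Condition | Rate $\varrho_\varepsilon$ |
|---|---|---|
| Z0 | $x\le\min(x_0,x_1)$ | none |
| Z1 | $x>x_2$ | $\varepsilon^{y_2}$ |
| Z2 | $x_0>\bar x,\ \ x_1<x<x_2$ | $\varepsilon^{(x-\bar x)/(1-\bar x)}$ |
| Z3 | $x_0\le\bar x,\ \ x_0<x<x_2$ | $\varepsilon^{y_2(x-x_0)/(x_2-x_0)}$ |
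| Z4 | $\bar x<x_0<x<x_1$ | $(\varepsilon\sqrt L)^{y_1(x-x_0)/(x_1-x_0)}$ |
| C1 | $\bar x<x_0<x=x_1$ | $(\varepsilon L^{(1+\sigma_+)/2})^{y_1}$ |
| C2 | $x=x_2$ | $(\varepsilon\sqrt\Lambda)^{y_2}$ |

The lower bound comes first.

**Theorem 2.1.** *(i) Outside Z0, for every $\alpha\in(0,1)$ there is $c_1>0$ such that, for all sufficiently small $\varepsilon$ and every test $\phi$,*
$$
\alpha_0(\phi)+\alpha_1(\phi,c_1\varrho_\varepsilon)\ge1-\alpha.
$$
*(ii) In Z0 there is $c_0>0$ such that $\alpha_0(\phi)+\alpha_1(\phi,c_0)\ge1$ for every $\varepsilon>0$ and every test $\phi$.*

The tests of Section 3 attain this rate.

**Theorem 2.2.** *Outside Z0, for every $\alpha\in(0,1)$ there are $c_2<\infty$ and tests $\phi^*_\varepsilon$ such that, for all sufficiently small $\varepsilon$,*
$$
\alpha_0(\phi_\varepsilon^*)+\alpha_1(\phi_\varepsilon^*,c_2\varrho_\varepsilon)\le\alpha.
$$

*Remark 2.1.* The case $d=1$, $r=2$, $p<2$, $sp>1$ lies in Z2 and gives (1.1). For $d=1$, the rates in Z1, Z2 and Z4 and the existence of a trivial zone are known from Ingster and Suslina (2000, 2003). The only critical cases with $I=\emptyset$ are the classical ones, $p_i\equiv r=2$ and $p_i\equiv r=\infty$. Zone Z3 requires unequal $p_i$.

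*Remark 2.2.* Formula (1.2) is row C2 with $\sigma=\Delta/s$. For an example with a product of logarithms, take $d=2$, $s_1=s_2=2$, $(p_1,p_2)=(2,\infty)$, $q_1=q_2=4$ and $r=20/9$. Then $\varrho_\varepsilon=(\varepsilon^4L\ln L)^{1/5}$.

## 3. A test procedure

For $\mathbf m\in\mathbb R^d$, write $\Sigma\mathbf m=\sum_i m_i$ and $\langle\mathbf m\rangle=1+\max_i|m_i|$. Integer parts of vectors are taken coordinatewise. We abbreviate $\varrho_\varepsilon$ to $\varrho$.

### 3.1. Preliminaries

Consider a signal made of equal bumps that cover a fraction $2^{-\ell}$ of the cube. Its $\mathbb L_r$-norm is of order $\varrho$ when the bumps have height
$$
A(\ell)=\varrho\,2^{\ell x}.
$$
Condition (2.1) allows their widths to be as small as $2^{-J_i(\ell)}$, where
$$
J_i(\ell)=\frac{\ell/p_i-\log_2A(\ell)}{s_i},\qquad \mathbf J(\ell)=\mathbf J(0)+\ell\mathbf U. \tag{3.1}
$$
The number of possible positions is then $n(\ell)=2^{\Sigma\mathbf J(\ell)}=(A(\ell)2^{-\ell/p})^{-1/s}$. Define
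$$
w(\ell)=A(\ell)2^{-\ell x_0},\qquad z(\ell)=\frac{A(\ell)}{\varepsilon\sqrt{n(\ell)}},\qquad u(\ell)=2^{-\ell}\sqrt{n(\ell)}\,z(\ell)^2.
$$
The condition $w\le1$ ensures that such a signal exists. The number $z$ is the signal-to-noise ratio of one bump, and $u$ is the order of the shift of the normalized chi-square statistic.

Put $y_0=0$ and $D_a(\ell)=\varepsilon^{y_a}2^{\ell x_a}$ for $a=0,1,2$. Substitution gives
$$
w=A/D_0,\qquad z^{y_1}=A/D_1,\qquad u^{y_2/2}=A/D_2. \tag{3.2}
$$

**Lemma 3.1.** *Let $\varepsilon$ be small. In each of Z1–Z4 there is a number $\ell_*\in[0,CL]$ at which:*

- *in Z1, $\ell_*=0$, $u=1$ and $z,w\le1$;*
- *in Z2, $u=z=1$ and $w\le1$;*
- *in Z3, $u=w=1$ and $z\le1$;*
- *in Z4, $w=1$, $z=\sqrt L$ and $u\le\varepsilon^c$.*

*In each critical case there is an interval $\mathcal W\subset[0,CL]$ of length at least $cL$ such that:*

- *in C1, $z\equiv L^{(1+\sigma_+)/2}$, and $u,w\le\varepsilon^c$ on $\mathcal W$;*
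- *in C2, $u\equiv\Lambda$, and $z,w\le\varepsilon^c$ on $\mathcal W$.*

*Proof.* When $x_a\ne x_b$, the functions $D_a$ and $D_b$ meet at
$$
\ell_{ab}=\frac{y_b-y_a}{x_b-x_a}\log_2\frac1\varepsilon.
$$
By (2.2), $\ell_{12}=\log_2(1/\varepsilon)/(1-\bar x)$, and $D_1=D_2=2^{\ell_{12}\bar x}$ at that point. Also $\ell_{0a}=\ell_{12}(x_a-\bar x)/(x_a-x_0)$.

In Z1 we have $A(0)=D_2(0)\le D_1(0)\le D_0(0)$. In Z2 take $\ell_*=\ell_{12}$, where $A=D_1=D_2\le D_0$. In Z3 take $\ell_*=\ell_{02}\le\ell_{12}$, where $A=D_0=D_2\le D_1$.

In Z4 and C1 we have $\ell_{01}-\ell_{12}\ge cL$. In Z4 take $\ell_*=\log_2(1/\varrho)/(x-x_0)=\ell_{01}-O(\ln L)$. At this point $A=D_0=L^{y_1/2}D_1$ and $D_1/D_2\le\varepsilon^c$.

In C1 we have $A\equiv L^{y_1(1+\sigma_+)/2}D_1$, and we take for $\mathcal W$ the middle third of $[\ell_{12},\ell_{01}]$. In C2 we have $A\equiv\Lambda^{y_2/2}D_2$, and we take $\mathcal W=[0,cL]$ with $c$ small. All assertions now follow from (3.2). ∎

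Put $\tau=1+\sigma/2$. The sum $\Sigma\mathbf U=(1/p-x)/s$ equals $2x$ in C1 and $4x-2$ in C2. Since $\sigma=\Sigma\mathbf U+\Sigma\mathbf V$,
$$
\Sigma\mathbf V=\sigma-2x\ \text{ in C1},\qquad \Sigma\mathbf V=2\tau-4x\ \text{ in C2}. \tag{3.3}
$$

The following heuristic explains $\Lambda$; the proofs do not rely on it. In C2, about $L$ values of $\ell$ are equally difficult. If the $\mathbb L_r$-norm is shared among $k$ of them, the resolution of each moves by $(\log_2k)\mathbf V$, and each chi-square statistic is shifted by $\Lambda k^{-\tau}$. A set of $k$ such shifts can be hidden among $L$ statistics when their size is at most of order $\sqrt{\ln(1+L/k^2)}$.

The least favourable $k$ is therefore $L$ for $\tau>1$, $\sqrt L$ for $0<\tau<1$, and $1$ for $\tau\le0$. For $\tau=1$, all $k$ between $\sqrt L$ and $L$ are equally difficult. If $\mathbf V$ is not parallel to $\mathbf U$, they use different resolutions, and this produces the extra factor $\ln L$.

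### 3.2. A test for a family of blocks

We use tensor products of the piecewise polynomial bases of Alpert (1993). For tensor bases in anisotropic problems, see Neumann (2000) and Aston et al. (2019).

Let $\Pi_j$ be the orthogonal projection of $\mathbb L_2[0,1]$ onto the functions that are polynomials of degree less than $R$ on each dyadic interval of length $2^{-j}$. Put $\Pi_{-1}=0$. Let $\Pi_j^{(i)}$ denote this operator acting in the $i$-th variable. These operators are uniformly bounded in every $\mathbb L_t$, $1\le t\le\infty$.

For a *level* $\mathbf j\in\mathbb Z_+^d$, put
$$
f_{\mathbf j}=\prod_i\big(\Pi^{(i)}_{j_i}-\Pi^{(i)}_{j_i-1}\big)f,\qquad n_{\mathbf j}=2^{\Sigma\mathbf j}.
$$
Then $f=\sum_{\mathbf j} f_{\mathbf j}$ is an orthogonal decomposition. Level $\mathbf j$ has an orthonormal basis $(\psi_{\mathbf jk})_k$ with $N_{\mathbf j}\in[n_{\mathbf j},R^dn_{\mathbf j}]$ elements. Each is bounded by $C\sqrt{n_{\mathbf j}}$ and supported on a box of volume at most $2^d/n_{\mathbf j}$. At most $R^d$ supports of one level overlap.

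Write $\theta_{\mathbf jk}=\int f\psi_{\mathbf jk}$. The variables $Y_{\mathbf jk}=\varepsilon^{-1}\int\psi_{\mathbf jk}\,dX$ are independent with laws $\mathcal N(\theta_{\mathbf jk}/\varepsilon,1)$.

A *block* is a finite set of these coordinates. For a block of size $D$, put
$$
T=D^{-1/2}\sum(Y_{\mathbf jk}^2-1),\qquad \eta=D^{-1/2}\varepsilon^{-2}\sum\theta_{\mathbf jk}^2.
$$
Then
$$
E_fT=\eta,\qquad \operatorname{Var}_fT\le2+4\eta,\qquad P_0\big(T>2\sqrt y+2y/\sqrt D\big)\le \exp(-y)\quad(y>0). \tag{3.4}
$$
The last inequality is from Laurent and Massart (2000, Lemma 1). When the block is the whole level $\mathbf j$, we write $T_{\mathbf j}$ and $\eta_{\mathbf j}$.

Now take $N$ disjoint blocks with statistics $T_1,\dots,T_N$, and let $\lambda\ge24$. For $k\in\{1,2,4,\dots\}$ with $k\le\sqrt N$, put
$$
t_k=\lambda\ln(1+\sqrt N/k),\qquad S_k=\sum_{\nu=1}^N\big[\mathbf 1(T_\nu>t_k)-P_0(T_\nu>t_k)\big].
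$$
The test $\Phi_\lambda$ rejects if $\sum_\nu T_\nu>\lambda\sqrt N$, or if $S_k>k/8$ for some such $k$.

Combining a sum with exceedance counts is a standard device in sparse detection; see Donoho and Jin (2004) and Carpentier and Verzelen (2019). For the associated rates, see Baraud (2002) and Collier, Comminges and Tsybakov (2017). We apply the device both to the coefficients of one level and to families of whole levels.

### 3.3. A test

Fix $\lambda\ge24d$ and put $K=d+1$. For $\mathbf m\in\mathbb Z^d$ and an integer $\ell\ge0$, set
$$
\mathbf j(\mathbf m,\ell)=\mathbf m+\lfloor\mathbf J(\ell)\rfloor.
$$
In the critical cases we also use the set of levels
$$
\mathcal J=\{\mathbf j\in\mathbb Z_+^d:\ \log_2L\le\Sigma\mathbf j\le C_0L,\ \ j_i\le J_i(0)\text{ for }i\notin I\},
$$
where the constant $C_0$ is chosen in Section 5.2.

In every zone, $\phi_\varepsilon^*$ rejects if
$$
|Y_{\mathbf jk}|>\lambda\sqrt{1+\Sigma\mathbf j}\quad\text{for some }\mathbf j,k. \tag{3.5}
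$$
In Z4 and C1 this is the whole test. In the remaining cases it also rejects when one of the following components does.

**(a) Z1–Z3, and C2 with $I=\emptyset$.** For each level $\mathbf j$, apply $\Phi_{\lambda_{\mathbf j}}$ to its $N_{\mathbf j}$ single coordinates, with $\lambda_{\mathbf j}=\lambda\langle\mathbf j-\mathbf J(\ell_*)\rangle^K$. In C2 take $\ell_*=0$.

**(b) C2 with $\tau\le0$.** Reject if $T_{\mathbf j}>\lambda\Lambda$ for some $\mathbf j\in\mathcal J$.

**(c) C2 with $\tau>0$, $\tau\ne1$.** Put $e_*=\log_2L$ if $\tau>1$, and $e_*=\frac12\log_2L$ if $\tau<1$. For $\mathbf m\in\mathbb Z^d$, consider the path
$$
\mathcal P_{\mathbf m}=\{\mathbf j(\mathbf m,\ell):0\le\ell\le C_0L\}\cap\mathcal J.
$$
Apply $\Phi_{\lambda_{\mathbf m}}$ to the levels in each nonempty path, with $\lambda_{\mathbf m}=\lambda\langle\mathbf m-e_*\mathbf V\rangle^K$.

**(d) C2 with $\tau=1$ and $I\ne\emptyset$.** Define
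$$
\mathcal S=\{\mathbf J(\ell)+e\mathbf V:\ \ell\in[0,C_0L],\ e\in[0,\log_2L]\},\qquad \beta_{\mathbf j}=(1+\operatorname{dist}(\mathbf j,\mathcal S))^{-K}.
$$
Reject if $\sum_{\mathbf j\in\mathcal J}\beta_{\mathbf j}T_{\mathbf j}>\lambda\Lambda$.

## 4. Some further developments

### 4.1. Other models

The proofs use the independence and the Gaussian tails of the empirical coefficients. Our classes may have very low smoothness and may contain unbounded functions. Versions for densities or for regression would therefore need a separate argument, and none is claimed here.

### 4.2. Adaptive testing

The tests use the parameters of the class. Spokoiny (1996) showed that, for separation in $\mathbb L_2$, ignorance of these parameters replaces $\varepsilon$ by $\varepsilon(\ln L)^{1/4}$. Row C2 with $\sigma\le-2$ has exactly this correction for a single known class, because that class already contains about $L$ equally difficult resolutions. The lower bound in this case borrows his idea of mixing over resolutions. We do not determine the further cost of adaptation at the critical values.

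## 5. Proofs of Theorems 2.1 and 2.2

### 5.1. Proof of Theorem 2.1

We use Ingster's second moment method. The building block is a sparse random signal on one level, as in Lepski and Spokoiny (1999). Spreading a signal over many levels at a critical index is familiar from estimation; see Donoho et al. (1997).

**Layers.** There is a function $\chi\in C^R(\mathbb R)$, supported in $[0,1]$, for which the functions $2^{j/2}\chi(2^j\cdot-k)$ are orthonormal. It is a dyadic dilate of an integer translate of a sufficiently smooth compactly supported orthonormal wavelet (Daubechies, 1992). Tensor products give an orthonormal system on the cube. Its level $\mathbf j$ consists of $2^{\Sigma\mathbf j}$ functions with essentially disjoint supports.

Call a pair $(\ell,e)$ of nonnegative reals *feasible* if the coordinates of $\mathbf J(\ell)+e\mathbf V$ are nonnegative and have sum at least $\ell$. By (3.1) and the definition of $x_0$,
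$$
s_iJ_i(\ell)\ge-\log_2w(\ell),\qquad s\,(\Sigma\mathbf J(\ell)-\ell)\ge-\log_2w(\ell).
$$
Thus $(\ell,0)$ is feasible whenever $w(\ell)\le1$. In the critical cases, all pairs in $\mathcal W\times[0,\log_2L]$ are feasible for small $\varepsilon$.

Fix $\delta\in(0,1)$. The *layer* of a feasible pair $(\ell,e)$ is the following random function. Take $\mathbf j=\lceil\mathbf J(\ell)+e\mathbf V\rceil$, and split the $n=2^{\Sigma\mathbf j}$ functions of this level into groups of size $g=2^{\lfloor\ell\rfloor}$. Independently in each group, choose one function uniformly and give it the coefficient $\pm B/\sqrt n$ with a uniform random sign, where
$$
B=\delta\varrho\,2^{(\ell-e)x}.
$$

**Lemma 5.1.** *The following holds for every sufficiently large constant $\Gamma$. Let $f=\sum_{\nu=1}^kf_\nu$ be a sum of realizations of layers $(\ell_\nu,e_\nu)$ such that*
$$
\ell_{\nu+1}-\ell_\nu\ge\Gamma(1+|e_{\nu+1}-e_\nu|),\qquad \frac12\le\sum_\nu2^{-e_\nu}\le2. \tag{5.1}
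$$
*Suppose that $k=1$ or $r<\infty$. Then $\|f\|_r\ge c\delta\varrho$ and $f\in\mathbb B(C\delta)$.*

*Proof.* The function $f_\nu$ is bounded by $CB_\nu$, and its support has measure at most $2^{1-\ell_\nu}$. Moreover, $|f_\nu|\ge cB_\nu$ on a set of measure at least $c2^{-\ell_\nu}$. For $k=1$ this gives $\|f\|_r\asymp\delta\varrho$.

Let $k>1$. By (5.1), $B_{\nu+1}\ge2^{\Gamma x}B_\nu$ and $\ell_{\nu+1}\ge\ell_\nu+\Gamma$. From the set where $|f_\nu|\ge cB_\nu$, remove the supports of all later layers. For large $\Gamma$, at least half of the measure remains, and the earlier layers contribute at most $cB_\nu/2$ there. The resulting sets are disjoint. In the other direction,
$$
\sum_\nu|f_\nu|\le C\max_\nu B_\nu\mathbf 1_{\operatorname{supp}f_\nu}.
$$
Hence
$$
\|f\|_r^r\asymp\sum_\nu B_\nu^r2^{-\ell_\nu}=(\delta\varrho)^r\sum_\nu2^{-e_\nu}\asymp(\delta\varrho)^r.
$$

To check (2.1), we use $\omega_i(h,t)\le C\min(\|h\|_{p_i},t^R\|\partial_i^Rh\|_{p_i})$ for smooth $h$.

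If $i\notin I$, all layers have the same $j_i\ge0$, and $2^{-s_ij_i}\asymp\varrho$. The argument just given, applied to the derivatives, yields $\|\partial_i^Rf\|_r\le C\delta\varrho2^{Rj_i}$. Therefore $\|f\|_{p_i}\le C\delta$ and $2^{js_i}\omega_i(f,2^{-j})\le C\delta2^{-c|j-j_i|}$.

If $i\in I$, then $U_i\ne0$. For large $\Gamma$, (5.1) makes the indices $j_{\nu,i}$ strictly monotone in $\nu$. By (3.1) and the definition of $V_i$,
$$
\|f_\nu\|_{p_i}+2^{-Rj_{\nu,i}}\|\partial_i^Rf_\nu\|_{p_i}\le CB_\nu2^{-\ell_\nu/p_i}\le C\delta\,2^{-s_ij_{\nu,i}}\,2^{-e_\nu/q_i}.
$$
Consequently $\|f\|_{p_i}\le C\delta$, and
$$
2^{js_i}\omega_i(f,2^{-j})\le C\delta\sum_\nu2^{-e_\nu/q_i}2^{-c|j-j_{\nu,i}|}.
$$
Convolution with a geometrically decaying sequence is bounded on $\ell_q$ for every $0<q\le\infty$. By (5.1), the right side therefore has $\ell_{q_i}$-norm at most $C\delta$. ∎

From now on, $\delta$ is so small that $C\delta\le M$.

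**Likelihood ratios.** Let $\mathcal L_{\ell,e}$ be the likelihood ratio, with respect to $P_0$, of the mixture generated by one layer. Put $\zeta=B/(\varepsilon\sqrt n)$. Independence of the groups gives
$$
E_0\mathcal L_{\ell,e}^2=\Big(1+\frac{\cosh\zeta^2-1}{g}\Big)^{n/g},\qquad \ln E_0\mathcal L_{\ell,e}^2\le ng^{-2}\zeta^4\exp(\zeta^2).
$$
Since $n\ge n(\ell)2^{e\Sigma\mathbf V}$, it follows that
$$
\ln E_0\mathcal L_{\ell,e}^2\le4\delta^4u(\ell)^2\,2^{-e(4x+\Sigma\mathbf V)}\exp\big\{\delta^2z(\ell)^2\,2^{-e(2x+\Sigma\mathbf V)}\big\}. \tag{5.2}
$$

All our priors have the following form. Take finitely many feasible pairs whose levels are distinct, and partition them into *slots*. Independently in each slot, select at most one pair, choosing $(\ell,e)$ with probability $\pi_{\ell,e}$. Let $f$ be the sum of independent layers for the selected pairs.

Under $P_0$ the variables $\mathcal L_{\ell,e}$ are independent with mean one. The likelihood ratio $\mathcal L$ of the prior is the product, over slots, of $1+\sum\pi_{\ell,e}(\mathcal L_{\ell,e}-1)$. Thus
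$$
E_0\mathcal L^2\le\exp\Xi,\qquad \Xi=\sum_{(\ell,e)}\pi_{\ell,e}^2\big(E_0\mathcal L_{\ell,e}^2-1\big).
$$
By Lemma 5.1 and the Cauchy–Schwarz bound on total variation, every test satisfies
$$
\alpha_0(\phi)+\alpha_1(\phi,c\delta\varrho)\ge1-\tfrac12\sqrt{\exp\Xi-1}-\operatorname{Prob}\big((5.1)\text{ fails}\big). \tag{5.3}
$$
For part (i), it suffices to find, for each small $\delta$, a prior with $\Xi\le C\delta^4+o(1)$ under which (5.1) holds with probability tending to one.

**Zone Z0.** Formulas (3.1), (3.2), (5.2) and Lemma 5.1 remain valid with $\varrho=1$. Then $w(\ell)\le1$ and $z(\ell)\le1/\varepsilon$ for all $\ell$, while $u(\ell)\to0$ as $\ell\to\infty$. Use the single layer $(\ell,0)$ in (5.3) and let $\ell\to\infty$. This proves (ii).

**Zones Z1–Z4.** Use the single layer $(\ell_*,0)$. Lemma 3.1 and (5.2) give $\Xi\le C\delta^4$ in Z1–Z3. In Z4 they give $\Xi\le C\varepsilon^{2c-\delta^2}\to0$ for small $\delta$.

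For the critical cases, let $\mathcal G\subset\mathcal W$ consist of $Q$ consecutive multiples of $\Gamma$, where $cL\le Q\le L$. If $I\ne\emptyset$, then $r<\infty$ and $\mathbf U\ne0$. For large $\Gamma$, pairs with distinct $\ell\in\mathcal G$ and a common $e$ then have distinct levels.

**Case C1.** If $\sigma\le0$, use one layer $(\ell,0)$ with $\ell\in\mathcal W$. If $\sigma>0$, use all the layers $(\ell,\log_2Q)$, $\ell\in\mathcal G$, each in its own slot and selected with probability one.

In both cases (5.1) holds. By (3.3), the expression in braces in (5.2) equals $\delta^2L^{1+\sigma_+}2^{-e\sigma}\le C\delta^2L$. Hence $\Xi\le L^C\varepsilon^{2c-C\delta^2}\to0$ for small $\delta$.

**Case C2.** On $\mathcal W\times[0,\log_2L]$, formulas (3.3) and (5.2) give
$$
\ln E_0\mathcal L_{\ell,e}^2\le C\delta^4\Lambda^22^{-2e\tau}. \tag{5.4}
$$
If $I=\emptyset$, one layer with $e=0$ suffices. Otherwise there are four cases. In the first three, (5.1) holds surely.

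1. *$\tau\le0$.* Use one slot containing all $(\ell,0)$, $\ell\in\mathcal G$, with probabilities $1/Q$. Then $\Xi\le L^{C\delta^4}/Q\to0$ for small $\delta$.

2. *$0<\tau<1$.* Put $k=\lfloor\sqrt Q\rfloor$ and $e=\log_2k$. Use $k$ slots, each with $k$ points of $\mathcal G$ and probabilities $1/k$. Since $\Lambda^2k^{-2\tau}\le C$, we get $\Xi\le C\delta^4$.

3. *$\tau>1$, or $\tau=1$ with $\mathbf U,\mathbf V$ dependent.* Select all the layers $(\ell,\log_2Q)$, $\ell\in\mathcal G$. Here $\Lambda^2=L^{2\tau-1}$, so $\Xi\le C\delta^4\Lambda^2Q^{1-2\tau}\le C\delta^4$.

4. *$\tau=1$ with $\mathbf U,\mathbf V$ independent.* This case needs a prior with many values of $e$, which we now construct.

Put $\bar e=\lfloor\log_2L\rfloor$. Cut $\mathcal G$ into consecutive runs of $\bar e$ points, and keep every second complete run. This leaves $Q'\asymp L$ points. Let $\mathcal E$ be the set of multiples of $\Gamma$ in $[2\bar e/3,5\bar e/6]$, and put $H=|\mathcal E|\asymp\ln L$. A slot is the product of a retained run with $\mathcal E$, and
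$$
\pi_{\ell,e}=\frac{2^e}{HQ'}.
$$
The total probability in a slot is at most $CL^{-1/6}\ln L<1$ for small $\varepsilon$. The linear map $(\ell,e)\mapsto\ell\mathbf U+e\mathbf V$ is injective, so all levels are distinct when $\Gamma$ is large.

Points in different retained runs differ by at least $\Gamma(1+\bar e)$. This gives the first condition in (5.1). The sum of $2^{-e}$ over the selected pairs has mean one and variance at most $\sum\pi_{\ell,e}2^{-2e}\le2^{-2\bar e/3}$. Hence the second condition holds with probability tending to one.

Finally, the right side of (5.4) tends to zero uniformly for $e\in\mathcal E$. Therefore
$$
\Xi\le C\delta^4\Lambda^2\sum\pi_{\ell,e}^22^{-2e}=\frac{C\delta^4L\ln L}{HQ'}\le C\delta^4.
$$
This completes the proof of Theorem 2.1. ∎

### 5.2. Proof of Theorem 2.2

We first list the inequalities satisfied by any signal that the test fails to detect. We then show, by a deterministic argument, that they imply $\|f\|_r\le C\varrho$.

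**Lemma 5.2.** *For $N$ disjoint blocks, let $\eta_1^*\ge\dots\ge\eta_N^*$ be the ordered means of their statistics. There is an absolute constant $C$ such that $P_0(\Phi_\lambda=1)\le C/\lambda$. Moreover, $P_f(\Phi_\lambda=0)\le C/\lambda$ unless*
$$
\sum_\nu\eta_\nu\le2\lambda\sqrt N\quad\text{and}\quad \eta_k^*\le4\lambda\ln(1+\sqrt N/k)\ \text{ for all }1\le k\le N. \tag{5.5}
$$

*Proof.* Let $k\le\sqrt N$ be dyadic. Since $t_k\ge4$, (3.4) gives
$$
P_0(T_\nu>t_k)\le\exp(-t_k/4)\le2^{-\lambda/8}(k/\sqrt N)^3\le1/8.
$$
Thus $\operatorname{Var}_0S_k\le2^{-\lambda/8}k^3/\sqrt N$. Chebyshev's inequality, summed over dyadic $k$, yields
$$
P_0(\Phi_\lambda=1)\le2\lambda^{-2}+128\cdot2^{-\lambda/8}.
$$

If $\sum\eta_\nu>2\lambda\sqrt N$, then (3.4) and Chebyshev's inequality show that the sum statistic rejects with probability at least $1-C/\lambda$.

Suppose that $\eta_k^*>2t_k$ for some dyadic $k\le\sqrt N$. Each of the $k$ statistics with largest means exceeds $t_k$ with probability at least $1-C/\lambda$. By Markov's inequality, at least half of them do so with probability at least $1-2C/\lambda$. On that event they contribute at least $k/2-k/8$ to $S_k$.

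A noncentral chi-square variable is stochastically larger than the central one. The remaining blocks therefore contribute more than $-k/4$, except with probability at most $16\operatorname{Var}_0S_k/k^2\le16\cdot2^{-\lambda/8}$. Hence $S_k>k/8$ with probability at least $1-C/\lambda$.

If neither situation occurs, (5.5) holds. For $k\le\sqrt N$, use the largest power of two not exceeding $k$, together with $\ln(1+2v)\le2\ln(1+v)$. For $k>\sqrt N$, use $\eta_k^*\le2\lambda\sqrt N/k$, together with $v\le2\ln(1+v)$ on $[0,1]$. ∎

**Step 1. The error probabilities.** The Gaussian tail bound shows that (3.5) has null probability at most $C/\lambda$. It rejects with probability at least $1-C/\lambda$ unless
$$
|\theta_{\mathbf jk}|\le2\lambda\varepsilon\sqrt{1+\Sigma\mathbf j}\quad\text{for all }\mathbf j,k. \tag{5.6}
$$

In (a) and (c), the null probabilities sum to at most $C/\lambda$, by Lemma 5.2 and because $K>d$.

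In (b) we have $N_{\mathbf j}\ge L$ for $\mathbf j\in\mathcal J$. Applying (3.4) with $y=(\lambda/4)\ln L$ bounds the null probability by $CL^{d-\lambda/4}\le C/\lambda$. By Chebyshev's inequality, this component rejects with probability at least $1-C/\lambda$ unless
$$
\max_{\mathbf j\in\mathcal J}\eta_{\mathbf j}\le2\lambda\Lambda. \tag{5.7}
$$

In (d), the set $\mathcal S$ is covered by $CL\ln L$ unit cubes. If $\mathbf U,\mathbf V$ are dependent, it is a segment and $CL$ cubes suffice. In both cases $\sum\beta_{\mathbf j}^2\le C\Lambda^2$. The statistic thus has variance at most $C\Lambda^2+4\sum_{\mathcal J}\beta_{\mathbf j}\eta_{\mathbf j}$. Its null rejection probability is at most $C/\lambda$, and it rejects with probability at least $1-C/\lambda$ unless
$$
\sum_{\mathbf j\in\mathcal J}\beta_{\mathbf j}\eta_{\mathbf j}\le2\lambda\Lambda. \tag{5.8}
$$

Fix $\lambda$ so large that $\alpha_0(\phi_\varepsilon^*)\le\alpha/2$ and each of the above bounds $C/\lambda$ is at most $\alpha/2$. Constants may now depend on $\lambda$.

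Let $f\in\mathbb B(M)$ satisfy $P_f(\phi_\varepsilon^*=0)>\alpha/2$. Then every component accepts with probability greater than $\alpha/2$. Hence $f$ satisfies (5.6) and every instance of (5.5), (5.7) or (5.8) that belongs to its zone. It remains to prove that $\|f\|_r\le C\varrho$.

**Step 2. Ordered coefficients.** We use Whitney's inequality with the averaged modulus of smoothness (DeVore and Lorentz, 1993, Chapter 6). On an interval of length $h$,
$$
\inf_{\deg P<R}\|g-P\|_t\le C_R\Big(h^{-1}\int_0^{h/R}\|\Delta_v^Rg\|_t^t\,dv\Big)^{1/t},\qquad 1\le t<\infty,
$$
with the usual modification for $t=\infty$. Apply it on the dyadic intervals in direction $i$, and integrate over the other variables. This gives $\|f-\Pi_j^{(i)}f\|_{p_i}\le C\omega_i(f,2^{-j})$. Hence
$$
\|f-\Pi^{(i)}_{j-1}f\|_{p_i}\le C\,b_i(j)2^{-js_i}\quad(j\ge0),\qquad \|b_i\|_{\ell_{q_i}}\le1, \tag{5.9}
$$
for suitable nonnegative sequences $b_i$.

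For an integer $0\le\ell\le\Sigma\mathbf j$, let $A_{\mathbf j\ell}$ be $\sqrt{n_{\mathbf j}}$ times the $(n_{\mathbf j}2^{-\ell})$-th largest of the numbers $|\theta_{\mathbf jk}|$. Group the coefficients by dyadic rank, putting all ranks from $n_{\mathbf j}$ to $N_{\mathbf j}$ in the group $\ell=0$. Then
$$
|f_{\mathbf j}|\le C\sum_{\ell=0}^{\Sigma\mathbf j}A_{\mathbf j\ell}\mathbf 1_{\Omega_{\mathbf j\ell}} \tag{5.10}
$$
for some sets $\Omega_{\mathbf j\ell}$ of measure at most $C2^{-\ell}$.

The functions $f$ and $g=f-\Pi^{(i)}_{j_i-1}f$ have the same coefficients on level $\mathbf j$. Averaging over the $n_{\mathbf j}2^{-\ell}$ largest ones gives $A_{\mathbf j\ell}\le C2^\ell\int_\Omega|g|$, where $|\Omega|\le C2^{-\ell}$. By Hölder's inequality,
$$
A_{\mathbf j\ell}\le C\,b_i(j_i)\,2^{\ell/p_i-s_ij_i}. \tag{5.11}
$$
Take the geometric mean over $i$ with weights $s/s_i$, and recall that $\ell\le\Sigma\mathbf j$. Together with (5.11), this gives
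$$
A_{\mathbf j\ell}\le C2^{\ell/p-s\Sigma\mathbf j},\qquad A_{\mathbf j\ell}\le C2^{\ell x_0}. \tag{5.12}
$$

For $\mathbf j=\mathbf j(\mathbf m,\ell)$, put $a_{\mathbf m\ell}=A_{\mathbf j\ell}/A(\ell)$. Set $a_{\mathbf m\ell}=0$ when $A_{\mathbf j\ell}$ is not defined. We have $n_{\mathbf j}\asymp n(\ell)2^{\Sigma\mathbf m}$, so (5.11), (5.12) and (5.6) become
$$
a_{\mathbf m\ell}\le C\,b_i(j_i)2^{-s_im_i},\qquad a_{\mathbf m\ell}\le C/w(\ell), \tag{5.13}
$$
$$
a_{\mathbf m\ell}\le C\sqrt{1+\Sigma\mathbf j}\;2^{\Sigma\mathbf m/2}/z(\ell). \tag{5.14}
$$
When (a) is used, apply (5.5) with $k=n_{\mathbf j}2^{-\ell}$. Since $\ln(1+v)\le v^\kappa/\kappa$, for each fixed $0<\kappa\le1$ we get
$$
a_{\mathbf m\ell}\le C_\kappa\lambda_{\mathbf j}^{1/2}\,2^{(2-\kappa)\Sigma\mathbf m/4}\,z(\ell)^{\kappa-1}u(\ell)^{-\kappa/2}. \tag{5.15}
$$

We shall repeatedly use a compactness observation. If the minimum of finitely many linear forms is negative at every nonzero point $v$ of a closed cone, then it is at most $-c\|v\|$ on that cone.

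**Step 3. Zones Z1–Z4.** Put $t=\ell-\ell_*$ and define the linear forms
$$
F=-(x-x_0)t,\qquad G_\kappa=\frac{2-\kappa}4\,\Sigma\mathbf m-\Big[(1-\kappa)\frac{x-x_1}{y_1}+\kappa\frac{x-x_2}{y_2}\Big]t.
$$
Note that $\lambda_{\mathbf j}\le C(\langle\mathbf m\rangle+|t|)^K$ and $1+\Sigma\mathbf j\le CL(\langle\mathbf m\rangle+|t|)$. By Lemma 3.1, (3.2) and (5.13)–(5.15),
$$
a_{\mathbf m\ell}\le C(\langle\mathbf m\rangle+|t|)^K\,2^{\Psi(\mathbf m,t)}.
$$
Here $\Psi$ is the minimum of the $d$ forms $-s_im_i$ and of the following:

- in Z1, $G_1$, where we also have $t\ge0$;
- in Z2, $G_1$ and $G_\kappa$, with $\kappa>0$ so small that the bracket in $G_\kappa$ is positive;
- in Z3, $F$ and $G_1$;
- in Z4, $F$ and $G_0$.

Suppose that $\Psi\ge0$ at a real point $(\mathbf m,t)$. Then all $m_i\le0$. In Z2–Z4, the two listed forms have coefficients of $t$ of opposite signs, so $t=0$. In Z1 the coefficient is negative and $t\ge0$, so again $t=0$. Nonnegativity of a listed form $G$ then forces $\mathbf m=0$.

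Thus $\Psi\le-c(\|\mathbf m\|+|t|)$. By (5.10) and the triangle inequality,
$$
\|f\|_r\le C\varrho\sum_{\mathbf m,\ell}a_{\mathbf m\ell}\le C\varrho.
$$

**Step 4. Reduction in the critical cases.** Let $\Pi=\prod_{i\notin I}\Pi^{(i)}_{\lfloor J_i(0)\rfloor}$. For $i\notin I$ we have $p_i=r$ and $2^{-s_iJ_i(0)}=\varrho$. Therefore (5.9) gives $\|f-\Pi f\|_r\le C\varrho$. The function $\Pi f$ contains only levels with $m_i\le0$ for all $i\notin I$.

First let $I=\emptyset$, so that all $m_i\le0$. In C1 we have $r=\infty$, and (5.6) gives
$$
\|f_{\mathbf j}\|_\infty\le C\varepsilon\sqrt{Ln_{\mathbf j}}\le C\varrho2^{\Sigma\mathbf m/2}.
$$
In C2 we have $r=2$, and the first inequality of (5.5) gives
$$
\|f_{\mathbf j}\|_2^2\le C\lambda_{\mathbf j}\varepsilon^2\sqrt{n_{\mathbf j}}\le C\varrho^2\langle\mathbf m\rangle^K2^{\Sigma\mathbf m/2}.
$$
Summation over $\mathbf m$ finishes both cases.

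Now let $I\ne\emptyset$, so that $1<r<\infty$. By (5.6) and (5.12),
$$
2^{-\ell x}A_{\mathbf j\ell}\le C\sqrt{1+\Sigma\mathbf j}\;2^{\min\{\ell(1/p-x)-s\Sigma\mathbf j,\ \ \Sigma\mathbf j/2-\ell x,\ \ \ell(x_0-x)\}}.
$$
Suppose that all three forms are nonnegative at a nonzero point of the cone $0\le\ell\le\Sigma\mathbf j$. Then $\ell>0$, the first two forms give $x\le x_1$, and the third gives $x\le x_0$. This is excluded outside Z0.

Hence $\|f_{\mathbf j}\|_r\le C2^{-c\Sigma\mathbf j}$, with $c$ independent of $\lambda$ and $C_0$. Choose $C_0$, depending only on $c$, so that the levels with $\Sigma\mathbf j>C_0L$ contribute at most $C\varepsilon$. By (5.6), those with $\Sigma\mathbf j<\log_2L$ contribute at most $C\varepsilon L$. Both amounts are $O(\varrho)$, so only the levels in $\mathcal J$ remain.

Call $(\mathbf m,\ell)$ *admissible* if $\mathbf j=\mathbf j(\mathbf m,\ell)\in\mathcal J$ and $0\le\ell\le\Sigma\mathbf j$. Let $a_\ell$ be the sum of $a_{\mathbf m\ell}$ over admissible pairs with the given $\ell$. We claim that
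$$
\Big\|\sum_{\mathbf j\in\mathcal J}f_{\mathbf j}\Big\|_r\le C\varrho\,\|(a_\ell)\|_{\ell_r}. \tag{5.16}
$$
Indeed, let $g\ge0$ have norm one in the dual space, and let $g^*$ be its decreasing rearrangement. Then $\int_{\Omega_{\mathbf j\ell}}g\le C\int_0^{2^{-\ell}}g^*$. By (5.10) and duality, the left side of (5.16) is at most
$$
C\Big\|\sum_\ell A(\ell)a_\ell\mathbf 1_{[0,2^{-\ell}]}\Big\|_r\le C\varrho\,\Big\|\Big(\sum_{\ell\le k}2^{-(k-\ell)x}a_\ell\Big)_k\Big\|_{\ell_r}.
$$
Young's inequality proves the claim.

**Step 5. Counting large terms.** Put $\bar e=\lfloor\log_2L\rfloor$. For an integer $0\le e\le\bar e$, call an admissible pair *$e$-regular* if
$$
a_{\mathbf m\ell}\le C_1\,2^{-ex}\,2^{-c'\langle\mathbf m-e\mathbf V\rangle}. \tag{5.17}
$$
Let $k_e$ be the supremum, over $\mathbf m$, of the number of $\ell$ for which $(\mathbf m,\ell)$ is admissible but not $e$-regular.

**Lemma 5.3.** *The constants $C_1,c'>0$ can be chosen so that $k_0=0$ and $\sum_{e=0}^{\bar e}2^{-e}k_e\le C$.*

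*Proof.* Write $\mathbf m'=\mathbf m-e\mathbf V$ and $\mathbf j=\mathbf j(\mathbf m,\ell)$. Consider the conditions
$$
b_i(j_i)\le2^{-e/q_i}\quad\text{for all }i\in I, \tag{5.18}
$$
and, in C2 only,
$$
\eta_{\mathbf j}\le C_2\Lambda2^{-e\tau}\langle\mathbf m'\rangle^K. \tag{5.19}
$$
We show that they imply $e$-regularity, and then count their failures.

By (5.13), (5.18) and the definition of $V_i$,
$$
a_{\mathbf m\ell}\le C2^{-ex}2^{-s_im_i'},\qquad i\in I.
$$
In C1, (5.14) and (3.3) give
$$
a_{\mathbf m\ell}\le CL^{-\sigma_+/2}2^{e\sigma/2}\,2^{-ex}2^{\Sigma\mathbf m'/2}\le C2^{-ex}2^{\Sigma\mathbf m'/2}.
$$
In C2, the definition of $A_{\mathbf j\ell}$ and the identity $u\equiv\Lambda$ give
$$
\eta_{\mathbf j}\ge c\,\varepsilon^{-2}n_{\mathbf j}^{-1/2}2^{-\ell}A_{\mathbf j\ell}^2\ge c\Lambda\,a_{\mathbf m\ell}^2\,2^{-\Sigma\mathbf m/2}.
$$
With (5.19) and (3.3), this yields
$$
a_{\mathbf m\ell}\le C\langle\mathbf m'\rangle^{K/2}\,2^{-ex}2^{\Sigma\mathbf m'/4}.
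$$
For $i\notin I$ we have $m_i'=m_i\le0$. On this cone, for any $\gamma>0$, the minimum of $\gamma\Sigma\mathbf m'$ and of the forms $-s_im_i'$, $i\in I$, is negative away from zero. The compactness observation now gives (5.17).

To count failures, fix $\mathbf m$. For $i\in I$ we have $U_i\ne0$, so each value of $j_i(\mathbf m,\ell)$ is taken for at most $C$ values of $\ell$. The same is then true of each value of $\mathbf j(\mathbf m,\ell)$. Also, for nonnegative numbers $\mu_\nu$ with $\sum\mu_\nu\le1$, no $\mu_\nu$ exceeds one, and
$$
\sum_{e\ge0}2^{-e}\,\#\{\nu:\mu_\nu>2^{-e}\}\le2. \tag{5.20}
$$
Apply this to $\mu_j=b_i(j)^{q_i}$ when $q_i<\infty$. When $q_i=\infty$, the condition on $b_i$ never fails. This gives the required count for (5.18), uniformly in $\mathbf m$, and settles C1.

It remains to count the failures of (5.19).

*Case $\tau\le0$.* By (5.7), there are none if $C_2\ge2\lambda$.

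*Case $\tau=1$.* The point $\mathbf J(\ell)+e\mathbf V$ lies in $\mathcal S$, so $\beta_{\mathbf j}\ge c\langle\mathbf m'\rangle^{-K}$. For large $C_2$, failure of (5.19) therefore implies
$$
\mu_{\mathbf j}:=\frac{\beta_{\mathbf j}\eta_{\mathbf j}}{2\lambda\Lambda}>2^{-e}.
$$
The count follows from (5.8) and (5.20).

*Case $\tau>0$, $\tau\ne1$.* Put $\kappa=\frac12\min(\tau,|1-\tau|)$ and $N=|\mathcal P_{\mathbf m}|\le CL$. For $1\le k\le N$,
$$
\ln(1+\sqrt N/k)\le C\Lambda k^{-\tau}\,2^{-\kappa|\log_2k-e_*|}. \tag{5.21}
$$
For $\tau>1$, this follows from $\sqrt L/k=\Lambda k^{-\tau}(k/L)^{\tau-1}$. For $\tau<1$, it follows from $\Lambda=L^{\tau/2}$ and the bound $\ln(1+v)\le Cv^\tau\min(v,1/v)^\kappa$ with $v=\sqrt L/k$.

Suppose that exactly $k\ge1$ levels of $\mathcal P_{\mathbf m}$ violate (5.19). Then the $k$-th largest mean on this path exceeds the right side of (5.19). On the other hand, it is bounded by (5.5) and (5.21), where
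$$
\lambda_{\mathbf m}\le C\langle\mathbf m'\rangle^K(1+|e-e_*|)^K.
$$
Put $t=\log_2k-e$, and use $|\log_2k-e_*|\ge|e-e_*|-|t|$. Comparing the two bounds gives
$$
2^{\tau t-\kappa|t|}\le\frac{C}{C_2}\,2^{-\kappa|e-e_*|/2}.
$$
Take $C_2>C$. Since $\kappa<\tau$, we obtain first $t<0$ and then
$$
k<2^e\,2^{-c|e-e_*|}.
$$
For $e=0$ this contradicts $k\ge1$, so there are no failures. For general $e$, these bounds multiplied by $2^{-e}$ have a bounded sum. ∎

**Step 6. Conclusion.** Label each admissible pair by the largest $e\le\bar e$ for which it is $e$-regular. The label exists because $k_0=0$. Let $\mathcal B_{\mathbf m,e}$ be the set of $\ell$ such that $(\mathbf m,\ell)$ has label $e$. Put $k_{\bar e+1}=C_0L+1$. Then $|\mathcal B_{\mathbf m,e}|\le k_{e+1}$, and Lemma 5.3 gives $\sum_{e=0}^{\bar e}2^{-e}k_{e+1}\le C$.

Substituting $\mathbf m=\mathbf v+\lfloor e\mathbf V\rfloor$ in (5.17), we get
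$$
a_\ell\le C\sum_{\mathbf v\in\mathbb Z^d}2^{-c'\langle\mathbf v\rangle}h_{\mathbf v}(\ell),\qquad h_{\mathbf v}(\ell)=\sum_{e=0}^{\bar e}2^{-ex}\,\mathbf 1\big(\ell\in\mathcal B_{\mathbf v+\lfloor e\mathbf V\rfloor,\,e}\big).
$$
Since $x>0$, the sum defining $h_{\mathbf v}(\ell)$ is at most a constant times its largest term. Hence
$$
\sum_\ell h_{\mathbf v}(\ell)^r\le C\sum_{e=0}^{\bar e}2^{-e}k_{e+1}\le C.
$$
Minkowski's inequality gives $\|(a_\ell)\|_{\ell_r}\le C$, and Step 4 then yields $\|f\|_r\le C\varrho$.

Thus, for any $c_2>C$, every $f\in\mathcal F(c_2\varrho_\varepsilon)$ satisfies $P_f(\phi^*_\varepsilon=0)\le\alpha/2$. Together with $\alpha_0(\phi^*_\varepsilon)\le\alpha/2$, this proves Theorem 2.2. ∎
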